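# Upload Cost of Secure and Private Structured-Subset Retrieval at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Secure and Private Structured-Subset Retrieval (SPSSR), a user retrieves one member of a family of $D$-subsets of $K$ messages from $N$ servers. The optimal rate, shared randomness, and subpacketization are known not to depend on the family. This work shows that the upload cost of rate-optimal schemes does. Let $c=1+\lceil (N-1)/D\rceil$. Over sufficiently large fields, the minimum number of distinct queries per server is exactly $c^{K-D}$ for contiguous blocks with $K\ge 2D$, and lies between $c^{K-D}$ and $c^{K-1}$ for the full family of all $D$-subsets.

For the full family, a different law governs linear schemes whose field and subpacketization do not grow with $K$. These need $\Omega((r+1)^K)$ queries, where
$$r=\left\lceil \frac{D^2+(N-1)^2-\gcd(D,N-1)^2}{D(N-1)}\right\rceil .$$
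Over any fixed field, we achieve $(r+1)^K$ for a set of pairs $(N,D)$ of density one, including every pair in which one of $D$ and $N-1$ divides the other. For all remaining pairs, we come within three bits per message of the bound as $K\to\infty$.

## I. Introduction

Symmetric Private Information Retrieval (SPIR) lets a user obtain one of $K$ replicated messages so that no server learns which one and the user learns nothing else [2]. With $N$ servers, its maximum retrieval rate is $1-1/N$ [3]. The same rate is optimal for Symmetric Multi-message PIR (SMPIR), where any $D$ messages may be requested [4].

Issa and Heidarzadeh [1] introduced SPSSR, in which the request belongs to a prescribed family of $D$-subsets, and asked whether this structure makes retrieval cheaper. They found that it does not improve the rate, the shared-randomness ratio, or the subpacketization level of balanced linear schemes. These metrics do not account for the queries. Their scheme sends each server $KD(N-1)/\gcd(D,N-1)^2$ bits, which can far exceed the download when messages are short.

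This raises two questions. How short can the queries of a rate-optimal scheme be for a given family? Can the shortest queries be combined with short messages?

Upload cost has been studied for a single demand message. Without security, capacity-achieving PIR needs $(K-1)\log_2N$ bits per server, for decomposable schemes [5] and under the maximum-download metric [6]. For SPIR, the minimum upload with unconstrained download was found in [7], and the case of two servers and three messages was treated in [8]. We know of no corresponding characterization for SMPIR or SPSSR.

We first prove a family-dependent lower bound for all rate-optimal schemes. Over large fields, it is exact for the contiguous blocks of [9] and tight up to an additive constant for SMPIR. We then show that, for linear SMPIR schemes, keeping the message size bounded can raise the leading term of the upload cost. With two servers, for example, the cost rises from $1$ to $\log_2(D+1)$ bits per message.

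The second result uses representations of the Kronecker quiver. The integer $r$ comes from their classical theory [11], [13], and it also arises as a sample-size threshold in statistics [10]. What is needed here in addition is a reduction of retrieval schemes to these representations, and a way to realize them with queries whose distribution is exactly independent of the demand.

## II. Problem Setup

We use the model of [1] and write $[i:j]=\{i,\dots,j\}$. Each of $N\ge2$ non-colluding servers holds independent uniform messages $X_1,\dots,X_K\in\mathbb F_q^L$ and an independent uniform key vector $S$ hidden from the user. We call $L$ the *subpacketization level*, write $X=X_{[1:K]}$, and measure entropy in $q$-ary units.

The demand $W$ belongs to a family $\mathcal F$ of $D$-subsets of $[1:K]$, where $2\le D<K$. Every member has positive probability. As in [1], the members cover $[1:K]$ and have no common element.

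The user draws one query per server, independently of $(X,S)$. We regard queries to different servers as distinct. The answer $A_u$ to a query $u$ is a function of $(X,S)$. A *$W$-tuple* is a tuple $\tau=(u_1,\dots,u_N)$ of queries that has positive probability under demand $W$, and $A_\tau$ denotes its answers. The requirements are:

- *Correctness:* $H(X_W\mid A_\tau)=0$ for every $W$-tuple $\tau$.
- *Privacy:* the distribution of each server's query does not depend on $W$.
- *Security:* $I(X_{[1:K]\setminus W};A_\tau)=0$ for every $W$-tuple $\tau$.

The *rate* is $DL$ divided by the expectation of $\sum_nH(A_{u_n})$. A scheme is *rate-optimal* if its rate is $1-1/N$, and *linear* if every $A_u$ is $\mathbb F_q$-linear in $(X,S)$.

Let $\mathcal Q_n$ be the set of queries that server $n$ may receive. The *upload cost* is $\max_n\log_2|\mathcal Q_n|$. By privacy, every query lies in a $W$-tuple for every $W\in\mathcal F$.

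Throughout, we set
$$G=\gcd(D,N-1),\qquad d=\frac DG,\qquad \ell=\frac{N-1}G,\qquad \rho=\frac{\ell}{d},\qquad M=\frac L\rho,$$
$$c=1+\lceil\rho\rceil,\qquad r=\left\lceil\frac{d^2+\ell^2-1}{d\ell}\right\rceil .$$
Note that $r\ge\max(\rho,1/\rho)$. By [1], a rate-optimal scheme needs at least $M$ key symbols, and a balanced linear one needs $L\ge\ell$. Every scheme constructed below is balanced and linear and uses exactly $M$ key symbols.

Our goals are (i) to relate the minimum upload cost of rate-optimal schemes to $\mathcal F$, and (ii) to determine how this cost changes when $q$ and $L$ are fixed and $K$ grows.

## III. Main Results

Call $\mathcal F$ *$D$-partite* if $[1:K]$ can be split into $D$ parts such that every demand meets each part once.

**Theorem 1.**

*(a) Let $W_1,\dots,W_h\in\mathcal F$ and $t_j=|W_j\setminus(W_1\cup\dots\cup W_{j-1})|$. Every rate-optimal scheme, linear or not, satisfies*
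$$|\mathcal Q_n|\ge\prod_{j=2}^h\bigl(1+\lceil\rho t_j\rceil\bigr)\quad\text{for all }n.$$

*(b) If $q>|\mathcal F|c^DD\ell$, there is a rate-optimal scheme with $L=\ell$ and $c^{K-1}$ queries per server. If $\mathcal F$ is $D$-partite and $q>c^DD\ell$, there is one with $L=\ell$ and $c^{K-D}$ queries per server. When $N\le D+1$, the latter scheme exists over every field, with coefficients in $\{0,1\}$.*

The two parts are proved in Sections IV-A and V-B.

**Remark 1.** The contiguous blocks $[j:j+D-1]$ give a sequence with $h=K-D+1$ and $t_j=1$ for $j\ge2$. They form a $D$-partite family, with the residue classes modulo $D$ as parts, and have no common element when $K\ge2D$. Over the fields in part (b), their optimum is therefore exactly $c^{K-D}$. The full family contains the same sequence, so its optimum lies between $c^{K-D}$ and $c^{K-1}$.

**Theorem 2.** *For the full family, every linear rate-optimal scheme over $\mathbb F_q$ with subpacketization level $L$ satisfies*
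$$|\mathcal Q_n|\ge(r+1)^{K-K_0}\quad\text{for all }n,\qquad\text{where } K_0=(D-1)q^{rML}.$$

The proof is in Section IV-B.

**Theorem 3.** *Fix $q$. For every $(N,D)$ there is a subpacketization level $L$ such that, for every $K$ and every family, some linear rate-optimal scheme has at most $(8r)^K$ queries per server. The base $8r$ can be replaced by $r+1$ in each of the following cases.*

*(a) One of $D$ and $N-1$ divides the other. Here $L=\ell$, and all coefficients are in $\{0,1\}$.*

*(b) $G\ge G_0$, for a threshold $G_0$ depending only on $d$, $\ell$, and $q$.*

*(c) $|\rho-\rho_0|<\varepsilon$, where $\rho_0>0$ is any irrational number with $\rho_0+1/\rho_0\notin\mathbb Z$, and $\varepsilon>0$ depends only on $\rho_0$ and $q$.*

The proof is in Sections V-C to V-E. Outside case (a), the level $L$ is independent of $K$ but may exceed $\ell$.

**Remark 2.** The intervals in (c) form an open subset of $(0,\infty)$ with countable complement. Hence the proportion of pairs $(N,D)\in[2:B]^2$ that they cover tends to one as $B\to\infty$. In cases (a)–(c), the minimum upload cost of linear rate-optimal SMPIR, with the given $q$ and $L$, is
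$$K\log_2(r+1)+O(1).$$
The scheme of [1] uses $Kd\ell$ bits.

**Remark 3.** Suppose $r>\lceil\rho\rceil$, which holds in particular when $D\ge N$. By Theorem 2, linear rate-optimal SMPIR with upload $(1+o(1))K\log_2c$ requires $K_0=\Omega(K)$. At the minimum subpacketization level, the field size must then grow polynomially in $K$. By Theorem 1(b), polynomial growth suffices. Contiguous blocks need no such growth.

## IV. Converse Proofs

Both converses start from the equality conditions in the rate bound of [1], [3].

**Lemma 1.** *In a rate-optimal scheme, $H(A_u)=H(A_u\mid X)=M$ for every query $u$. For every $W$-tuple $\tau$, the law of $A_\tau$ given $X=x$ depends only on $x_W$, and $H(A_\tau\mid X_W)=H(A_\tau\mid X)=M$.*

*Proof.* By correctness and security, the messages outside $W$ are independent of $(A_\tau,X_W)$. This proves the assertion about the conditional law.

Given $u$ and $i$, choose a $W$-tuple containing $u$ with $i\notin W$. It follows that the law of $A_u$ given $X=x$ does not depend on $x_i$. Since $i$ is arbitrary, $A_u$ is independent of $X$, as in [1, Lemma 3]. Every tuple therefore satisfies
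$$\sum_nH(A_{u_n})\ge H(A_\tau)=DL+H(A_\tau\mid X)\ge DL+\max_nH(A_{u_n})\ge DL+\frac1N\sum_nH(A_{u_n}).$$
Thus $\sum_nH(A_{u_n})\ge NM$. At the optimal rate, this sum has expectation $NM$. So equality holds throughout for every tuple. ∎

For $J\subseteq[1:K]$, join two queries if they lie in a common $W$-tuple with $W\subseteq J$. We call the connected components *$J$-classes*. Each $J$-class contains a $W$-tuple for every demand $W\subseteq J$, and is a union of $J'$-classes for every $J'\subseteq J$.

### A. Lower Bounding the Upload Cost for an Arbitrary Family

If $u$ lies in a $W$-tuple $\tau$, Lemma 1 gives $H(A_\tau\mid A_u,X_W)=M-M=0$. Consequently, given $X_J$, any answer in a $J$-class determines all the others in that class.

Let $J_j=W_1\cup\dots\cup W_j$. If a $W_j$-tuple $\tau$ meets $k$ of the $J_{j-1}$-classes, then
$$kM\ge H(A_\tau\mid X_{J_{j-1}})=t_jL+H(A_\tau\mid X_{J_j})=t_jL+M,$$
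where the equalities follow from correctness and Lemma 1, respectively. Hence every $J_j$-class contains at least $1+\lceil\rho t_j\rceil$ of the $J_{j-1}$-classes. Every $J_1$-class contains a query to each server. Multiplying these counts proves Theorem 1(a). ∎

### B. Lower Bounding the Upload Cost for a Fixed Message Size

Let $\mathbb F$ be the algebraic closure of $\mathbb F_q$. An *$s$-module* $E$, or representation of the Kronecker quiver, is a list of linear maps $E_1,\dots,E_s:V\to V'$ over $\mathbb F$. Its *dimension* is $(\dim V,\dim V')$. A *submodule* is a pair of subspaces $(U,U')$ with $E_jU\subseteq U'$ for all $j$.

For $\alpha,\beta\in\mathbb Z^2$, define
$$\theta_\alpha(\beta)=\alpha_1\beta_2-\alpha_2\beta_1,\qquad \Phi_s(\alpha)=\alpha_1^2+\alpha_2^2-s\alpha_1\alpha_2.$$
We evaluate $\theta_\alpha$ on a module through its dimension. A module of dimension $\alpha$ is *semistable* if $\theta_\alpha\ge0$ on all its submodules. Observe that $r$ is the least $s$ with $\Phi_s(d,\ell)\le1$.

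The next lemma is standard [11], [13]. We include its proof for completeness.

**Lemma 2.** *Let $E$ have dimension $(D,N-1)$. If $\sum_{j=1}^sE_j\otimes P_j$ is invertible for some $M\times L$ matrices $P_j$, then $s\ge r$.*

*Proof.* Put $\theta=\theta_{(d,\ell)}$. For any submodule, the given matrix maps $U\otimes\mathbb F^L$ injectively into $U'\otimes\mathbb F^M$. Thus $\theta\ge0$ on submodules.

Let $F$ be a minimal nonzero submodule with $\theta(F)=0$. Its dimension is $g(d,\ell)$ for some integer $g\ge1$. The kernel and image of an endomorphism of $F$ have nonnegative $\theta$-values that sum to zero. By minimality, the kernel is $0$ or $F$. Subtracting an eigenvalue shows that every endomorphism is scalar.

The linear map $(f,f')\mapsto(f'F_j-F_jf)_j$ thus has a one-dimensional kernel. Its domain has dimension $g^2(d^2+\ell^2)$, and its codomain has dimension $g^2sd\ell$. Hence $g^2\Phi_s(d,\ell)\le1$, so $s\ge r$. ∎

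We now prove Theorem 2. Write $A_u=\sum_iB_{u,i}X_i+C_uS$ and discard redundant rows. By Lemma 1, exactly $M$ rows remain, $C_u$ has rank $M$, and the matrices $C_u$ within a tuple have the same row space. After multiplying each answer by an invertible matrix, we may assume that $C_u$ is constant on each $[1:K]$-class.

In a $W$-tuple, the differences $A_{u_n}-A_{u_1}$ are now functions of $X$. By Lemma 1, they depend only on $X_W$. Therefore
$$B_{u,i}\text{ is constant on each }J\text{-class with }i\notin J.\tag{1}$$
Since $A_{u_1}$ is independent of $X$, these differences must determine $X_W$. Therefore
$$\text{the }DL\times DL\text{ matrix }\bigl(B_{u_n,i}-B_{u_1,i}\bigr)_{n\in[2:N],\,i\in W}\text{ is invertible.}\tag{2}$$

Consider a $J$-class $\mathcal C$ with $|J|>K_0$, and let $\mathcal B_i=\{B_{u,i}:u\in\mathcal C\}$. We claim that $|\mathcal B_i|\ge r+1$ for some $i\in J$.

Suppose not. There are at most $q^{rML}$ nonempty sets of at most $r$ matrices of size $M\times L$. So some $D$ indices in $J$ share the same set $\{P_0,\dots,P_{r-1}\}$, listed with repetitions if necessary. These indices form a demand $W$, and $\mathcal C$ contains a $W$-tuple. Its matrix (2) has the form $\sum_{j=1}^{r-1}E_j\otimes(P_j-P_0)$, where the $E_j$ have entries in $\{0,\pm1\}$. This contradicts Lemma 2 and proves the claim.

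By (1), $\mathcal C$ contains at least $r+1$ of the $(J\setminus\{i\})$-classes. Since $K_0\ge D$, a class with $|J|=K_0$ contains a query to each server. By induction, every $J$-class with $|J|\ge K_0$ contains at least $(r+1)^{|J|-K_0}$ queries to each server. Taking $J=[1:K]$ proves the theorem, which is trivial for $K<K_0$. ∎

## V. Achievability Proofs

### A. Common Form, Correctness, and Security

In all our schemes, a query is a word $u=(u(1),\dots,u(K))$ over a finite alphabet. The answer is
$$A_u=\sum_{i=1}^KP_{i,u(i)}X_i+S,$$
where the $P_{i,a}$ are public $M\times L$ matrices and $S$ is uniform on $\mathbb F_q^M$. The $N$ queries agree outside $W$, and we ensure that the *decoding matrix*
$$T=\bigl(P_{i,u_n(i)}-P_{i,u_1(i)}\bigr)_{n\in[2:N],\,i\in W}$$
is invertible.

The answers are then equivalent to $(A_{u_1},TX_W)$, with $A_{u_1}$ independent of $X$. This gives correctness and security. The rate is $DL/(NM)=1-1/N$. It remains to arrange invertibility and privacy together.

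### B. Achievable Scheme for Theorem 1

For $1\le s\le D$, there is an $s\times D$ matrix $[I_s\mid B]$ over $\{0,1\}$ in which any $s$ cyclically consecutive columns are independent over every field (cf. [15]). This follows by induction on $D+s$:

- If $D=s$, take $I_s$.
- If $D\ge2s$, prepend $I_s$ to the matrix for $(s,D-s)$.
- If $s<D<2s$, take the matrix $[I_{D-s}\mid B]$ for $(D-s,D)$ and use $[I_s\mid B^{\mathsf T}]$. Up to column signs and rotation, this generates the dual code, whose information sets are the complements of the original ones.

We first build one invertible decoding matrix with $(M,L)=(d,\ell)$. Write $N-1=kD+s$ with $0\le s<D$. If $s>0$, let $e_1,\dots,e_D$ be the columns of the matrix above. For $m\in[1:d]$, let $I_m$ be the set $[(m-1)s+1:ms]$ reduced modulo $D$. Each $j\in[1:D]$ lies in $s/G$ of these sets.

Since $\ell=kd+s/G$, we can name the symbols of the $j$th demand message as
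$$Y_{j,a,m}\quad(a\in[1:k],\ m\in[1:d])\qquad\text{and}\qquad Z_{j,m}\quad(m\text{ with }j\in I_m).$$
Put $\widehat P_{j,0}=0$, and let $\widehat P_{j,a}$ output $(Y_{j,a,m})_m$. If $s>0$, let $\widehat P_{j,k+1}$ output $Z_{j,m}$ in each position $m$ with $j\in I_m$, and zero elsewhere.

Define an $N\times D$ array $\delta$ over $\mathbb Z_c$ as follows. Its first row is zero. For each $(j,a)$, one row has $a$ in column $j$ and zeros elsewhere. On the last $s$ rows, column $j$ is $(k+1)e_j$. The answer differences for these rows reveal every $Y_{j,a,m}$ and, for each $m$, the vector $\sum_{j\in I_m}Z_{j,m}e_j$. Thus the decoding matrix is invertible.

For privacy, we use coset queries as in [5]. The user draws $z\in\mathbb Z_c^K$ uniformly subject to $\sum_iz_i=0$. Server $n$ receives $z$ with row $n$ of $\delta$ added on the coordinates $W=\{i_1,\dots,i_D\}$. This query is uniform on a coset of size $c^{K-1}$ that does not depend on $W$.

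Treat the entries of the $P_{i,a}$ as indeterminates. For each $(W,z_W)$, the polynomial $\det T$ has degree $DL$. It is nonzero, as the substitution $P_{i_j,z_{i_j}+a}=\widehat P_{j,a}$ shows. The product of these polynomials has degree $|\mathcal F|c^DDL<q$, so it is nonzero at some point over $\mathbb F_q$.

For a $D$-partite family, let $i_j$ be the element of $W$ in part $j$, and require $z$ to sum to zero on every part. The cosets now have size $c^{K-D}$. Using the same indeterminates throughout each part leaves only $c^D$ determinants. If $c=2$, the matrices $\widehat P_{j,a}$ themselves work, because $z$ only changes the signs of block columns of $T$. This proves Theorem 1(b). ∎

### C. Constructing Semistable Modules

We use one external result. By King's criterion [11] and the determinantal description of semi-invariants due to Derksen–Weyman, Domokos–Zubkov, and Schofield–Van den Bergh (see [12, Section 5]), the following holds:

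> If $E$ is a semistable $s$-module of dimension $(D,N-1)$, then $\sum_jE_j\otimes P_j$ is invertible for some $t\ge1$ and some $td\times t\ell$ matrices $P_j$ over $\mathbb F$.

**Lemma 3.** *Given finitely many semistable $s$-modules of dimension $(D,N-1)$ with entries in $\mathbb F_q$, there are $L$ and $M\times L$ matrices $P_j$ over $\mathbb F_q$ that make $\sum_jE_j\otimes P_j$ invertible for all of them.*

*Proof.* Replacing $P_j$ by $P_j\otimes I$ gives a common value of $t$. The product of the determinants is then a nonzero polynomial in the entries of the $P_j$. It is nonzero at some point over a finite extension of $\mathbb F_q$. Regard the resulting $P_j$ as $\mathbb F_q$-linear maps. ∎

We view a module of dimension $\alpha$ as an $\alpha_2\times\alpha_1$ matrix with entries in $\mathbb F^s$. Suppose that it is block lower triangular, with diagonal modules $E^{(1)},E^{(2)},\dots$. The block $Z$ directly below $E^{(g)}$ is called a *link*. It *splits* if there are linear maps $f,f'$ with
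$$Z_j=f'E^{(g)}_j-E^{(g+1)}_jf\quad\text{for all }j.$$
If these two diagonal modules have dimensions $\xi$ and $\zeta$, the links form a space of dimension $s\xi_1\zeta_2$. The split links form a subspace of dimension at most $\xi_1\zeta_1+\xi_2\zeta_2$.

**Lemma 4.** *Let $\alpha,\beta\in\mathbb Z_{\ge0}^2$ satisfy $\theta_\alpha(\beta)=1$, and let $x,y\ge1$. One can order $x$ copies of $\alpha$ and $y$ copies of $\beta$ so that every block lower triangular module with semistable diagonal blocks of these dimensions, and with no split link, is semistable. For $x=y=1$, the order is $\alpha,\beta$.*

*Proof.* Let $\theta=x\theta_\alpha+y\theta_\beta$, so that $\theta(\alpha)=-y$ and $\theta(\beta)=x$. Build the order from right to left, keeping the running sum of $\theta$, which starts at $0$. Prepend $\alpha$ if the sum is at least $y$, and $\beta$ otherwise.

The sum stays in $[0,x+y)$, and each step adds $x$ modulo $x+y$. After $x+y$ steps it is zero, so $\alpha$ has been used exactly $x$ times. Let $\sigma_g$ be the sum over positions $g,g+1,\dots$. Then $0\le\sigma_g<x+y$, and $\sigma_g<x$ if position $g$ has type $\alpha$.

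Let $U$ be a submodule. Let $U_g$ be the projection to $E^{(g)}$ of the part of $U$ supported on blocks $g,g+1,\dots$. Each $U_g$ is a submodule of $E^{(g)}$, and $\theta(U)=\sum_g\theta(U_g)$. We call $U_g$ *full* if it equals $E^{(g)}$, and *partial* if it is neither full nor zero.

A full piece cannot be followed by a zero piece. Otherwise $U$ would induce, on these two blocks, the graph of a pair $(f,f')$ that splits their link.

Let a partial piece have dimension $\omega$. The *slope* of $\omega$ is $\omega_2/\omega_1$, and $\beta$ has larger slope than $\alpha$.

- In a block of type $\alpha$, semistability and $\gcd(\alpha_1,\alpha_2)=1$ give $\theta_\alpha(\omega)\ge1$. Then $\alpha-\omega$ has smaller slope than $\beta$, so $\theta_\beta(\omega)=-1-\theta_\beta(\alpha-\omega)\ge0$. Thus $\theta(\omega)\ge x$.
- In a block of type $\beta$, we likewise have $\theta_\beta(\omega)\ge1$, and hence $\theta_\alpha(\omega)\ge1$. Thus $\theta(\omega)\ge x+y$.

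Every partial piece $U_h$ therefore has $\theta(U_h)>\sigma_h\ge0$.

Now consider a maximal run of full pieces starting at $g$. If it reaches the end, it contributes $\sigma_g\ge0$. Otherwise it is followed by a partial piece $U_h$, and together they contribute $\sigma_g-\sigma_h+\theta(U_h)>0$. Hence $\theta(U)\ge0$. ∎

Kronecker modules supported on trees are known [14]. We need a version in which each column has its own prescribed basis.

**Lemma 5.** *Let $s\ge1$, and let $\gamma\in\mathbb Z_{\ge0}^2$ have coprime entries and satisfy $\Phi_s(\gamma)\le1$. Prescribe a basis of $\mathbb F^s$ for each of $\gamma_1$ columns. There is a semistable $s$-module of dimension $\gamma$ in which every nonzero entry belongs to the basis of its column, and the nonzero positions form a spanning tree on the rows and columns.*

*Proof.* The cases $(1,0)$ and $(0,1)$ are trivial. Otherwise write $\gamma=\alpha+\beta$ with $\alpha,\beta\in\mathbb Z_{\ge0}^2$ and $\theta_\alpha(\beta)=1$. These are the Farey parents of $\gamma$. We claim that
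$$\Phi_s(\alpha)\le1,\qquad\Phi_s(\beta)\le1,\qquad e:=s\alpha_1\beta_2-\alpha_1\beta_1-\alpha_2\beta_2>0.\tag{3}$$

We prove (3) by induction on $\gamma_1+\gamma_2$. Swapping the two coordinates and exchanging $\alpha$ with $\beta$ preserves (3), so assume $\gamma_2\ge\gamma_1$. If $\gamma_1=1$, then $\gamma_2\le s$, $\alpha=(1,\gamma_2-1)$, and $\beta=(0,1)$, and (3) is immediate.

If $\gamma_1\ge2$, then $\Phi_s(\gamma)\le1$ gives $1<\gamma_2/\gamma_1<s$. The slopes $a<b$ of $\alpha$ and $\beta$ lie in $[k,k+1]$, where $k=\lfloor\gamma_2/\gamma_1\rfloor$.

- If $k\le s-2$, then $a,b\in[1,s-1]$. Thus $\Phi_s(\alpha)=\alpha_1^2(1-a(s-a))\le0$, and similarly for $\beta$. Also $e=\alpha_1\beta_1(b(s-a)-1)>0$.
- If $k=s-1$, let $R(\omega)=(\omega_1,s\omega_1-\omega_2)$, which preserves $\Phi_s$. The pair $(R\beta,R\alpha)$ is nonnegative, satisfies $\theta_{R\beta}(R\alpha)=1$, and has the same $e$. Its sum $R\gamma$ has positive entries and a smaller coordinate sum than $\gamma$, so induction applies.

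This proves (3). By induction on the lemma itself, we obtain modules for $\alpha$ and $\beta$, which we place on the diagonal. The links with a single nonzero entry, taken from the basis of its column, span all links. Since $e>0$, one of them does not split. It joins the two trees, and Lemma 4 gives semistability. ∎

### D. The Divisible Cases and the General Bound

A *template of size $b$* consists of $M\times L$ matrices $P_a$, indexed by an alphabet of $b$ letters, and a random $N\times D$ array of letters such that

1. every row is a uniformly distributed word, and
2. the decoding matrix, with $P_{i,a}=P_a$, is always invertible.

Given a template, the user places row $n$ on the coordinates $W$ of query $n$. The other coordinates receive independent uniform letters common to all servers. Each query is then uniform over $b^K$ words, which proves privacy for every $K$ and every family. It therefore suffices to construct templates.

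**Lemma 6.** *Let $m\ge1$. There is a random pair $(u,u')$ of words of length $m$ over $m+1$ letters such that each word is uniform and the edges $\{u(i),u'(i)\}$ always form a spanning tree on the letters.*

*Proof.* A uniform word uses exactly $j$ letters with probability $\pi_j$ proportional to $\binom{m+1}{j}\mathrm{Sur}(m,j)$, where $\mathrm{Sur}$ counts surjections. Listing the fibers of a surjection in turn, each in increasing order, gives
$$\mathrm{Sur}(m,j)=\sum_{\psi}\binom{\mathrm{asc}(\psi)}{m-j}.$$
Here $\psi$ ranges over permutations of $[1:m]$, and $\mathrm{asc}$ counts ascents. For $a\le m-1$ and $j\le(m+1)/2$, we have $\binom a{m-j}\le\binom a{j-1}$. Hence $\pi_j\le\pi_{m+1-j}$ for these $j$.

For each $j<(m+1)/2$, give mass $\pi_j$ to both $(j,m+1-j)$ and $(m+1-j,j)$. Put the remaining mass on the diagonal. This produces a pair of sizes, each with law $\pi$, whose sum is at least $m+1$. Choose uniformly two sets of these sizes that cover the alphabet, and then uniform surjections $u,u'$ onto them. Both words are uniform.

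Reorder $u'$ to minimize the number of components of the multigraph with edges $\{u(i),u'(i)\}$. Suppose it is disconnected. It has $m$ edges on $m+1$ vertices, so some edge $i$ lies on a cycle, possibly a loop. Every vertex meets an edge, so another component contains an edge $j$. Exchanging $u'(i)$ and $u'(j)$ merges these two components, a contradiction.

The graph is thus a tree. Applying one uniform permutation to the positions of both words keeps the tree and makes both words uniform. ∎

Let $v_0=0$, and let $v_1,\dots,v_r$ be the standard basis of $\mathbb F_q^r$.

**The case $D\mid N-1$.** Here $r=\ell$. Take $(M,L)=(1,\ell)$ and $P_a=v_a^{\mathsf T}$. Row 1 is uniform. For each $(i,t)\in[1:D]\times[1:\ell]$, another row is obtained by adding $t$ to its $i$th letter modulo $\ell+1$. The decoding matrix is block diagonal, and is invertible because the $v_a$ are affinely independent.

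**The case $N-1\mid D$.** Here $r=d$. Take $(M,L)=(d,1)$ and $P_a=v_a$. Split the columns into $N-1$ groups of size $d$. On group $n$, rows $1$ and $n+1$ form an independent copy of the pair in Lemma 6, and all other rows copy row 1. Each diagonal block of $T$ is a reduced incidence matrix of an oriented tree, so it is invertible over every field. This proves Theorem 3(a).

**The case $1/2\le\rho\le2$.** Here $\Phi_3(d,\ell)<0$. Take the direct sum $E$ of $G$ copies of the module in Lemma 5, with $s=3$ and standard bases. It is semistable, so Lemma 3 supplies $P_1,P_2,P_3$.

Use the alphabet $\{0,1\}^3$, and assign the matrix $\sum_ja_jP_j$ to the letter $a$. Row 1 is uniform. Row $n+1$ is obtained from it by flipping bit $j$ of letter $i$ whenever entry $(n,i)$ of $E$ is the $j$th basis vector. Then $T$ equals $\sum_jE_j\otimes P_j$ up to the signs of its nonzero blocks. These blocks form a forest, so the signs can be removed by scaling block rows and columns. This gives a template of size $8$.

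**General ratios.** Two independent templates, with matrices $P_a$ and $P'_b$, can be combined over the product alphabet in two ways.

- If they have the same $D$, their values of $N-1$ can be added. Equalize $M$ by tensoring with identity matrices, and put $P_{(a,b)}=[P_a\mid P'_b]$. Use the rows $(u_1,u'_1)$, $(u_n,u'_1)$, and $(u_1,u'_n)$ for $n\ge2$.
- If they have the same $N$, their values of $D$ can be added. Equalize $L$ and stack $P_a$ above $P'_b$. Place the arrays side by side, and complete each column with an independent uniform letter of the other alphabet, common to all rows.

In both cases, the rows are uniform and $T$ is, up to permutations, the direct sum of the two decoding matrices.

Let $k=\lfloor\max(\rho,1/\rho)\rfloor$. If $k\ge2$, split off a divisible instance of ratio $k-1$ or $1/(k-1)$, which has a template of size $k$. The remaining ratio lies in $[1/2,2]$. We obtain a template of size $8k\le8r$, which proves the general bound in Theorem 3.

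### E. Attaining the Base $r+1$

We now prove Theorem 3(b) and (c), using the alphabet $[0:r]$. To an array with rows $u_1,u_2,\dots$, associate the $r$-module with entries
$$v_{u_n(i)}-v_{u_1(i)},\qquad n\ge2.$$
Call the array *good* if this module is semistable. Permuting rows or columns only changes bases, so it preserves goodness. By Lemma 3, with $P_0=0$, one list of matrices makes $T$ invertible for all good $N\times D$ arrays. We therefore need only a random good array with uniform rows.

A *cell of type $\alpha$* is a good array with $\alpha_1$ columns and $\alpha_2+1$ rows. Suppose $\alpha$ has coprime entries and $\Phi_r(\alpha)\le1$. Applying Lemma 5 with the bases $\{v_a-v_{u(i)}:a\ne u(i)\}$ shows that every word $u$ of length $\alpha_1$ is the first row of such a cell. By permuting rows, every word occurs in every row position.

**Step 1: Choosing the types.** In case (b), take a sequence of $G$ copies of $(d,\ell)$.

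In case (c), let $r_0=\lceil\rho_0+1/\rho_0\rceil$. Let $\alpha,\beta$ be the primitive vectors whose slopes are two consecutive continued-fraction convergents of $\rho_0$, ordered so that $\theta_\alpha(\beta)=1$. For sufficiently late convergents,
$$r_0\,\xi_1(\zeta_2-1)>\xi_1\zeta_1+\xi_2\zeta_2\qquad\text{for all }\xi,\zeta\in\{\alpha,\beta\}.\tag{4}$$
Indeed, the difference of the two sides, divided by $\xi_1\zeta_1$, tends to $r_0\rho_0-1-\rho_0^2>0$. Fix such $\alpha$ and $\beta$.

As $\rho\to\rho_0$, both $d$ and $\ell$ tend to infinity. So for small $\varepsilon$ we have $r=r_0$, and $(D,N-1)=x\alpha+y\beta$ with integers $x,y\ge1$. Take the sequence of types from Lemma 4. By (4), $\Phi_r(\alpha)$ and $\Phi_r(\beta)$ are negative, so cells of both types exist.

In either case, the types are now fixed, and the choice of $G_0$ or $\varepsilon$ makes $N$ as large as needed.

**Step 2: Ensuring goodness.** Divide the columns, and rows $2,\dots,N$, into consecutive groups according to the sequence of types. Draw row 1 uniformly.

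For each $g$, choose uniformly a cell of the $g$th type whose first row is the restriction of row 1 to column group $g$. Place its other rows in row group $g$ and column group $g$. To the right of this cell, these rows copy row 1.

In case (c), for $g\ge2$, also fill the entries in row group $g$ and column group $g-1$, uniformly among the choices whose link does not split. Such choices exist even when the entries in any one row are prescribed. To see this, let $\xi,\zeta$ be the two types. Varying the other rows gives links whose affine span has dimension $r\xi_1(\zeta_2-1)$. By (4), they cannot all split.

The *window* of a row is its part in its own cell, together with its part in the link if one was chosen. The entries to the left of the window are *free*. The array is good however the free entries are filled. In case (c), this is Lemma 4. In case (b), every piece $U_g$ of a submodule has $\theta_{(d,\ell)}(U_g)\ge0$.

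The window of row $n$ is independent of the uniform letters to its right. Its law $\nu_n$ has full support, since every word occurs in every row of some cell and any one row of a link can be prescribed. Moreover, $\nu_n$ depends only on the types involved and on the position of the row in its cell. Hence there are constants $w$ and $\kappa\in(0,1)$, independent of $N$, such that every window has length at most $w$ and $\nu_n\ge\kappa$ pointwise.

**Step 3: Ensuring privacy.** We use the free entries to cancel the bias of the windows exactly. Choose $p\ge w$ so that a uniform word of length $p$ contains every letter at least $w$ times with probability at least $1-\kappa$.

*Claim. Any random word $Z$ whose last $p$ letters are uniform can be coupled with a word $Y\sim\nu_n$ so that the letters of $Y$ form a sub-multiset of those of $Z$.*

To prove this, consider the event that some letter occurs fewer than $w$ times among the last $p$ letters of $Z$. On this event, let $Y$ be the suffix of $Z$ of the required length. This assigns to $Y$ a measure $\lambda$ of total mass at most $\kappa$, so $\lambda\le\nu_n$. Off this event, every value of $Y$ is admissible, and we draw it from the normalization of $\nu_n-\lambda$. The claim follows.

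Let $b_n$ be the last column of the window of row $n$. Call the row *early* if $b_n\le p$, and *late* if $b_n\ge2p$. Let $n_0$ and $n_1$ be the numbers of early and late rows. The number of rows that are not late is bounded independently of $N$. We may therefore assume that $n_1>n_0(r+1)^p$.

Fill the free entries of the early rows with zeros. For an early row $n$, let $\lambda_n$ be the law of its first $p$ letters. Its remaining letters are uniform and independent of these. With $\mu$ the uniform law on words of length $p$, define
$$\eta=\frac1{n_1}\Bigl((n_0+n_1)\mu-\sum_{n\text{ early}}\lambda_n\Bigr).\tag{5}$$
The bound on $n_1$ makes $\eta$ a probability distribution.

For each row $n\ge2$ that is not early, specify a target word $Z_n$ of length $b_n$. If the row is not late, $Z_n$ is uniform. If it is late, the first $p$ letters of $Z_n$ have law $\eta$, and the rest are independent and uniform. The claim applies in both cases.

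Using fresh randomness, sample $Z_n$ from the coupling, conditionally on $Y$ being the actual window. Fill the free entries with the letters of $Z_n$ that remain after removing those of the window. The first $b_n$ letters of the row are now a rearrangement of $Z_n$, which is independent of the uniform letters that follow.

Up to rearrangement, each row is thus a word of length $p$ followed by $D-p$ independent uniform letters. The initial word has law $\lambda_n$ for an early row, $\eta$ for a late row, and $\mu$ for all other rows, including row 1. By (5), these $N$ laws average to $\mu$.

Finally, apply independent uniform permutations to the columns and to the rows. The row permutation gives each row the letter counts of a uniform word, and the column permutation makes all arrangements equally likely. Every row is therefore uniform, and the array remains good. This is a template of size $r+1$, and Theorem 3 is proved. ∎

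## VI. An Illustrative Example

Take $N=3$, $K=6$, and $D=4$, the parameters of the example in [1]. Then $(M,L)=(2,1)$ and $r=2$. A query labels each message with $0$, $1$, or $2$. The server returns $S_1$ plus the sum of the messages labeled $1$, and $S_2$ plus the sum of those labeled $2$.

The following permutation $\varphi$ of $\mathbb Z_3^2$ realizes Lemma 6:
$$(a,a)\mapsto(a+1,a+2),\qquad(a,a+1)\mapsto(a+2,a+2),\qquad(a,a+2)\mapsto(a+1,a).$$
For $W=\{1,2,3,4\}$, Server 1 receives a uniform word. Server 2 receives that word with $\varphi$ applied to positions $1,2$, and Server 3 receives it with $\varphi$ applied to positions $3,4$. All three queries are uniform. One realization is shown below.

| | Server 1 | Server 2 | Server 3 |
|---|---|---|---|
| Query | $001212$ | $121212$ | $000012$ |
| First symbol | $X_3+X_5+S_1$ | $X_1+X_3+X_5+S_1$ | $X_5+S_1$ |
| Second symbol | $X_4+X_6+S_2$ | $X_2+X_4+X_6+S_2$ | $X_6+S_2$ |

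The differences reveal $X_1,\dots,X_4$, while $X_5$ and $X_6$ stay masked. The rate, number of keys, and subpacketization level equal those of [1], and the coefficients are still in $\{0,1\}$. The number of queries per server falls from $4096$ to $729$. Over a large field, Theorem 1 lowers it to $32$.

The next table compares upload costs for the full family, in bits per message as $K\to\infty$. The last two columns are optimal values. In the last three rows, $G$ is sufficiently large.

| $(D,N-1)$ | Scheme of [1] | Linear, bounded message size | Unrestricted |
|---|---|---|---|
| $(4,2)$ | $2$ | $\log_23$ | $1$ |
| $(15,1)$ | $15$ | $4$ | $1$ |
| $(3G,5G)$ | $15$ | $2$ | $\log_23$ |
| $(3G,8G)$ | $24$ | $2$ | $2$ |
| $(4G,11G)$ | $44$ | $\log_25$ | $2$ |

## VII. Open Problems and Future Directions

We have not proved that the base $r+1$ is achievable for every $(N,D)$. The missing step is exact uniformity of the rows. Indeed, suppose privacy is weakened to the repudiation condition used in [6], which asks only that every query be possible under every demand. Our converses use nothing more. Step 2 of Section V-E, as in case (b), places any word in a good array for every $G$. A uniformly chosen good array therefore attains the base $r+1$ for all $(N,D)$ under this weaker condition.

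It is also open whether Theorem 3(b) and (c) hold with $L=\ell$, and whether nonlinear schemes with bounded message size can improve on the base in Theorem 2.

Finally, Theorem 1 leaves a gap for general families. A combinatorial parameter of $\mathcal F$ that determines the minimum upload cost would show precisely how much demand structure is worth in SPSSR.
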